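# Near-Bayes-Optimal Reinforcement Learning at a Cost Independent of Horizon and State Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayes-optimal behaviour in an unknown MDP solves a planning problem over beliefs. The known general methods for approximating it take time exponential in the horizon or in the number of states. We remove both dependences for MDPs that mix and whose transition probabilities are at most $\kappa/n$, where $n$ is the number of states. For every prior that is independent across states, and every discount factor, we give an $\epsilon$-Bayes-optimal agent whose computation per step depends only on $\epsilon$, $\kappa$, the mixing constant and the number of actions. The agent needs only lazily drawn samples from the prior. The proof shows that the belief-space problem splits into one small bandit problem per state, coupled by a low-dimensional flow of visits. The result extends to hierarchical priors, where one posterior sample of the shared variable suffices for a lifetime. Without the bound on transition probabilities, the same approximation is NP-hard.

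## 1 Introduction

An agent with a prior over MDPs has a best way to balance exploration against exploitation: solve the Bayes-adaptive MDP (BAMDP), whose state includes the posterior [2, 3]. Guez, Silver and Dayan [1] proposed doing so by sample-based search. Their algorithm, BAMCP, samples models at the root of a search tree and generates their parameters lazily, so a simulation stays cheap in a large domain. Its guarantee is asymptotic. This leaves open whether any sample-based planner can be nearly Bayes-optimal in a large domain at bounded cost.

The obstacle is the horizon. With $n$ states, what the agent learns about one state may first be useful $n$ steps later, and a search tree of that depth is exponentially large. Fast mixing does not remove the obstacle, because the belief never mixes.

We show that the tree is unnecessary when transitions are also diffuse. The rest of the MDP then affects a state only through how often that state is visited and how much its successors are worth. Under every policy, the visit rates stay near a small set that can be built from a constant number of prior samples. Given the rates and a price for each successor, each state faces its own short learning problem. No policy, however it uses the joint posterior, does appreciably better than these local solutions.

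The resulting algorithm, Bayes-Adaptive Flow Planning (BAFP), is $\epsilon$-Bayes-optimal from the first step. Its cost is independent of the number of states, the discount factor and the form of each state's prior. We know of no earlier guarantee of this kind for MDPs with controlled, unknown dynamics. The constant is very large, so this is a result about the complexity of Bayesian RL and not yet a practical method.

## 2 Bayesian RL

There are $n$ states, forming a set $S$, and $A\ge2$ actions. Action $a$ in state $s$ produces an *outcome* $y=(b,s')\in\{0,1\}\times S$ with unknown law $\theta_{s,a}$. The agent sees $y$, moves to $s'$ and receives $R(s,a,b)\in[0,1]$. The function $R$ is known, and the bit $b$ allows mean rewards to be unknown.

Let $H=1/(1-\gamma)$. From a given start state, a history-dependent policy $\pi$ has normalized value
$$V^\pi=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t r_t\in[0,1].$$
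The expectation includes the draw of $\theta$ from the prior and the agent's own randomness. Put $V^*=\sup_\pi V^\pi$. An agent is *$\epsilon$-Bayes-optimal* if its value is at least $V^*-\epsilon$.

Under a *product prior*, the blocks $\theta_s=(\theta_{s,a})_a$ are independent. Their laws are otherwise arbitrary and may differ between states. The posterior given the history $h_t$ is again a product. Its factor at $s$ depends only on the action–outcome pairs seen at $s$. We call a list of such pairs a *record*.

For functions on $S$, write $\langle f,g\rangle=\frac1n\sum_s f(s)g(s)$, and normalize $\|\cdot\|_1$ and $\|\cdot\|_2$ likewise. A *density* is a nonnegative function with mean one. The *row* $p_{s,a}(s')=n\Pr_\theta(s'\mid s,a)$ is a density. We assume that the following hold with prior probability one, for known $\kappa,\tau\ge1$.

**(A1) Diffuse transitions.** Every row is bounded by $\kappa$. In particular, $\|p_{s,a}\|_2^2\le\kappa$.

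**(A2) Mixing.** Let $Q$ be the transition matrix of any stationary randomized policy. Every $f:S\to[-1,1]$ can be written as $f=g+u-Qu$, with $g$ constant and $|u|\le\tau$.

Assumption (A2) holds with $\tau=2h$ if episodes restart from a fixed distribution and their expected remaining length is always at most $h$. To see this, let $u$ be the expected sum of $f-g$ over the rest of the episode, and choose $g$ so that $u$ has mean zero at a restart. If all rows are at least $1/\kappa$, each step is a uniform restart with probability $1/\kappa$, so $\tau=2\kappa$ works.

Access to the prior is lazy, as in [1]. One *operation* draws $\theta_s$ for a chosen $s$, samples an outcome from a drawn $\theta_{s,a}$, or evaluates its probability at a given outcome. Arithmetic (including powers), random numbers and table lookups also have unit cost.

## 3 The BAFP algorithm

### 3.1 Algorithm Description

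BAFP uses constants $\Lambda,H_0,J,B,L,N$ that depend only on $A,\kappa,\tau,\epsilon$. Their values are in the supplementary material. The main case is $H_0\le H<\Lambda n$, where the horizon is too long for search and too short for learning the model. Section 3.4 treats the other cases.

Let $\ell=\lceil\lceil\ln(1/\epsilon)\rceil H/J\rceil$. Divide the first $T=J\ell$ steps into windows $I_1,\dots,I_J$ of length $\ell$. Put $\delta=\ell/n$ and $w_j=\gamma^{(j-1)\ell}$. The constants ensure $\kappa\delta\le1$. After time $T$ the agent acts arbitrarily.

A *schedule* $z=(z_1,\dots,z_J)$ is a list of densities bounded by $\kappa$. It predicts that state $s$ will be visited in window $j$ with probability about $\delta z_j(s)$. BAFP looks for a schedule, and a way to act at each state, that together earn high reward and make the prediction come true.

### 3.2 Local Problems and Prices

Given $z$, the *local problem* at $s$ starts with an empty record $x$ and a hidden draw of $\theta_s$. At stage $j=1,\dots,J$:

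1. An action $a_j\sim\sigma_j(\cdot\mid s,x)$ is chosen.
2. An outcome $y_j=(b_j,s'_j)\sim\theta_{s,a_j}$ is drawn.
3. Independently, with probability $\delta z_j(s)$, the pair $(a_j,y_j)$ is appended to $x$. Otherwise it is discarded unseen.

A *local policy* $\sigma$ is such a rule, or a finite mixture of rules from which each state draws one independently. We call $(z,\sigma)$ a *plan*. With $s$ uniform on $S$, its predicted reward and outgoing flow are
$$\bar r_j=\mathbb E[z_j(s)R(s,a_j,b_j)],\qquad F_j=\mathbb E[z_j(s)\,p_{s,a_j}].$$
A consistent plan has $F_j=z_j$. We penalize inconsistency:
$$G(z,\sigma)=\frac1J\sum_j\big(w_j\bar r_j-B\|F_j-z_j\|_1\big),\qquad G(z)=\max_\sigma G(z,\sigma).\tag{1}$$

To separate the states, introduce *prices* $v_j:S\to[-B,B]$ and the payoff
$$X=\frac1J\sum_j z_j(s)\big[w_jR(s,a_j,b_j)+v_j(s_j')-v_j(s)\big].\tag{2}$$
Its mean is $\mathcal L(\sigma,v)=\frac1J\sum_j(w_j\bar r_j+\langle v_j,F_j-z_j\rangle)$. The attainable vectors $(\bar r_j,F_j)_j$ form a polytope, so the minimax theorem gives
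$$G(z,\sigma)=\min_v\mathcal L(\sigma,v),\qquad G(z)=\min_v\max_\sigma\mathcal L(\sigma,v).\tag{3}$$
For fixed prices, the inner maximization is a separate $J$-stage Bayesian bandit problem at each state. We solve it only when that state is encountered, by sparse sampling [4] with rejection sampling from the prior (Lemma 1).

### 3.3 Landmark Sampling

A *landmark* is a row $p_{s,a}$ obtained by choosing $s$ and $a$ uniformly and drawing $\theta_s$ from the prior. BAFP draws $L$ independent landmarks. Let $Z$ be the set of averages of $L$ landmarks, with repetition allowed, so that $|Z|\le L^L$. Only schedules in $Z^J$ are considered.

> **Algorithm 1: BAFP**
>
> **Search** (run once, at the first step)
> 1. Draw the landmarks.
> 2. For each $z\in Z^J$, set $v^1=0$, and for $i=1,\dots,N$:
>    - Let $\sigma^i$ be the sparse-sampling rule for prices $v^i$.
>    - Draw $s$ uniformly, draw $\theta_s$, and simulate the local problem under $\sigma^i$. Let $X^i$ be the payoff (2), and put $\hat F^i_j=z_j(s)p_{s,a_j}$.
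>    - Set $v_j^{i+1}=\mathrm{clip}_{[-B,B]}\big(v_j^i-\frac{B}{\kappa^2\sqrt N}(\hat F_j^i-z_j)\big)$ for each $j$.
> 3. Return the schedule with the highest score $\frac1N\sum_iX^i$, together with the uniform mixture of its rules $\sigma^i$.
>
> **Act** (at state $s$ in window $j$)
> 1. On the first visit to $s$, draw $i_s$ uniformly from $\{1,\dots,N\}$.
> 2. Let $x$ list the first pair seen at $s$ in each earlier window in which $s$ was visited.
> 3. Draw the action afresh from $\sigma_j^{i_s}(\cdot\mid s,x)$.

No vector of length $n$ is stored. A price is evaluated at a state by replaying its updates at that state.

### 3.4 Short and Long Horizons

If $H\ge\Lambda n$, BAFP runs a finite-lookahead version of R-max [10], described before Lemma 2. Otherwise, if $H<H_0$, it applies the search of Lemma 1 directly to the BAMDP.

### 3.5 Theoretical properties

**Theorem 1.** *Let $0<\epsilon\le1/2$. For every $n$, every $\gamma<1$, every start state and every product prior satisfying (A1) and (A2), BAFP can be made $\epsilon$-Bayes-optimal using at most*
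$$C=\exp\exp\big(\mathrm{poly}(A,\kappa,\tau,1/\epsilon)\big)$$
*operations at each step, including the first.*

The lazy sampling scheme of [1] also allows a latent variable $\phi$ shared between states. The next theorem lets $\phi$ carry a number of bits proportional to $n$.

**Theorem 2.** *For all $A,\kappa,\epsilon$ there are $c>0$ and $C<\infty$ with the following property. Suppose that all rows lie in $[1/\kappa,\kappa]$, that $H\ge n$, and that the prior is a product conditionally on a variable $\phi$ with at most $e^{cn}$ values. Then some agent is $\epsilon$-Bayes-optimal using a single draw $\hat\phi$ from the posterior of $\phi$, and at most $C$ operations per step on the product prior given $\hat\phi$.*

Mixing and independence alone are not enough.

**Theorem 3.** *There is $\epsilon_0>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized agent taking time $\mathrm{poly}(n,H)$ per step is $\epsilon_0$-Bayes-optimal for all explicitly given product priors with $A=2$, $\tau=4$ and known transitions.*

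Since (A1) always holds with $\kappa=n$, the dependence on $\kappa$ cannot be made polynomial in ordinary running time. All proofs are in the supplementary material.

## 4 Related Work

Sparse sampling [4] and its Bayesian descendants [5, 6] have guarantees independent of $n$ but exponential in $H$. Dynamic programming over transition counts [2, 3] is exponential in $n$. Methods that cover or abstract the belief space [7, 8] pay for its covering number, which is generally exponential in $n$ even for product priors. BEB [9] is efficient and is near-Bayes-optimal on all but polynomially many steps. That bound exceeds $H$, so it does not control the discounted value from the start.

Gittins indices [11] solve the bandit case. Duff and Barto [12] proposed local bandit models of an MDP as a heuristic, and Theorem 1 gives a rigorous form of that idea. Zhao and Frazier [13] decompose a Bayesian learning problem exactly when arrivals are outside the agent's control. Here the agent controls the arrivals, through dynamics it is still learning.

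Prices and fluid limits are standard for restless bandits [14, 15] and mean-field control [16], and Lemma 5 is a mean-field argument of the usual kind. In those settings the coupling runs through a few given quantities. Here there is a flow constraint for every state, and the low-dimensional summary has to be found. Guessing such a summary from a sample is the method behind approximation schemes for dense optimization problems [17, 18]. Rust [19] used bounded transition densities to plan in large known MDPs. The price term in (2) is potential-based shaping [20], and the price update is online gradient descent [21]. Theorem 2 uses the posterior sampling identity of [22].

The central new step is Lemma 4, which bounds every policy on the full belief space by the best local plan over a constant-size set of schedules.

## 5 Example Domains

Theorem 1 covers arbitrary priors on the Bernoulli reward parameters of each state, combined with dynamics such as the following:

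- Each row is an unknown mixture of known densities in $[1/\kappa,\kappa]$, for example with Dirichlet weights.
- Each row is a softmax of unknown bounded logits, under any prior that is independent across states.
- The task is episodic, with boundedly many layers and diffuse transitions between them.

It does not cover sparse transitions, such as the mazes and grids of [1]. Two examples show that the class still requires long-range planning.

**Shallow search fails.** Let the next state be uniform. In each state a safe action pays $0.6$. A risky action either always pays $0$ or always pays $1$, with equal prior probability. Within $d$ steps, trying it costs $0.1$ and gains at most $0.2(d-1)/n$. Exact search to depth $d\le n/2$, with zero leaf values, therefore never tries it and has value $0.6$. Trying it once in every state has value at least $0.8-0.3n/H$, which is $0.77$ at $H=10n$.

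**Flows must be planned.** In each state the agent guesses a fixed hidden fair bit, earns $1$ if correct, and chooses the half of $S$ from which its next state is drawn uniformly. Take $H=n\to\infty$. Roaming over $n'$ states has limiting loss $\frac12 n'/(n'+H)$. Choosing halves at random thus has value $3/4$, while staying in one half has value $5/6$. Yet the two halves have equal value in every MDP that could be sampled.

## 6 Future Work

The second exponential in Theorem 1 comes from the growth of errors in Lemma 5. Correcting the plan using observed flows might remove it. A practical version would also need to replace the enumeration of schedules by local optimization. For sparse domains, Theorem 3 shows that further structure is necessary, and planar geometry is a natural candidate.

## 7 Conclusion

In diffuse, mixing MDPs with independent priors, near-Bayes-optimal behaviour has a computational cost independent of the horizon and the number of states. Three ideas give this result: sampled landmarks summarize the possible flows, prices separate the states, and short searches solve the local learning problems. When transitions are also bounded below, structure shared between states can be handled with one posterior sample.

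---

# Supplementary Material

## Proof of Theorem 1 and comments

We prove a loss of $O(\epsilon)$ and then rescale $\epsilon$. Constants in $O(\cdot)$ are absolute. We use three standard facts.

- **(F1)** The average of $q$ martingale differences in a Euclidean space, each with second moment at most $c^2$, has expected norm at most $c/\sqrt q$.
- **(F2)** A sum of $q$ real martingale differences bounded by $c$ exceeds $x>0$ with probability at most $e^{-x^2/(2qc^2)}$. The maximum of $q'$ such sums has expectation at most $c\sqrt{2q\ln q'}$.
- **(F3)** Let $p^1,\dots,p^q$ be independent random densities bounded by $\kappa$. For either choice of sign,
$$\mathbb E\sup_{|f|\le2}\ \pm\frac1q\sum_i\big(\langle p^i,f\rangle_+-\mathbb E\langle p^i,f\rangle_+\big)\le4\sqrt{\kappa/q}.$$

For (F3), symmetrization and contraction [23] bound the left side by $2\,\mathbb E\sup_f\langle\frac1q\sum_i\varepsilon_ip^i,f\rangle$, where the $\varepsilon_i$ are independent signs. Then apply (F1).

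### Short and long horizons

Consider a problem with $k$ stages. At each stage the agent acts at a state determined by its data, and an outcome is drawn from $\theta$. The payoff is a known function of the stage, state, action and outcome, bounded in magnitude by $R_{\max}\ge1$. An independent coin of known bias decides whether the observation joins the data or is discarded unseen. Both the local problem and the truncated BAMDP have this form.

**Lemma 1.** *For $0<\eta\le1$, there is an $\eta$-optimal randomized rule, depending on the stage and the data, that uses $(kA\kappa R_{\max}/\eta)^{O(k^2)}$ operations and payoff evaluations per decision.*

*Proof.* To simulate a stage from data $x$, draw the parameters of the current state and of the states in $x$ from the prior. Accept with probability $\prod n\theta_{s,a}(y)/\kappa$, where the product is over the observations in $x$. By (A1) this is at most one, and an accepted draw has the posterior law. After $N_0$ failures, use a prior draw instead.

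Let $\alpha(x)$ be the overall acceptance probability. All attempts fail with probability at most $1/(N_0\alpha(x))$. Fix a policy, its random choices and the coins. At any stage, the data then form one of at most $(2n)^i$ sequences, for some $i\le k$, and $x$ has probability $(\kappa/n)^i\alpha(x)$. Hence $\mathbb E[1/\alpha(x)]\le(2\kappa)^k$. Couple the true and simulated processes until the first failure. Every policy's value differs between them by at most $2k^2R_{\max}(2\kappa)^k/N_0$.

In the simulated process, estimate each optimal action value recursively from $N_1$ independent successors. Let $\mathrm{err}_j$ be the supremum, over data, of the expected largest error among the actions at stage $j$. Then
$$\mathrm{err}_j\le A\big(kR_{\max}/\sqrt{N_1}+\mathrm{err}_{j+1}\big),\qquad\mathrm{err}_{k+1}=0.$$
Acting greedily on fresh estimates loses at most $2\sum_j\mathrm{err}_j\le2k^3A^kR_{\max}/\sqrt{N_1}$. So $N_0$ and $N_1$ of size $(kA\kappa R_{\max}/\eta)^{O(k)}$ suffice. The tree has $O((AN_1)^k)$ nodes. ∎

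For long horizons, put
$$m=\lceil\tau/\epsilon\rceil,\qquad k=\lceil(mA\kappa/\epsilon)^2\rceil,\qquad\Lambda=Akm^2/\epsilon.$$
The agent stores the first $k$ outcomes of each state–action pair, after which the pair is *known*. It works in blocks of $m+1$ steps. In the model for a block, pairs known at the start of the block have their empirical law $\hat\theta_{s,a}$. Any other pair yields reward one at the current and all remaining steps. The agent takes one arbitrary action and then follows the optimal $m$-step policy of this model. Exhaustive lookahead costs $O((Ak)^m)$ per step.

**Lemma 2.** *If $H\ge\Lambda n$, this agent is within $O(\epsilon)$ of the optimal value of every fixed MDP satisfying (A1) and (A2).*

*Proof.* Draw the first $k$ outcomes of every pair in advance, and define
$$\mathcal E=\sup_{V:S\to[0,m]}\frac1n\sum_{s,a}\Big|\sum_{b,s'}(\hat\theta_{s,a}-\theta_{s,a})(b,s')\,[R(s,a,b)+V(s')]\Big|.$$
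By convexity, this is a maximum over $V\in\{0,m\}^S$ and $2^{nA}$ choices of signs. Each candidate is a sum of $nAk$ independent centered terms bounded by $(m+1)/(nk)$. By (F2), $\mathbb E\mathcal E=O(mA/\sqrt k)=O(\epsilon/\kappa)$.

Let $\pi^*$ be a stationary discounted-optimal policy of the MDP. Apply (A2) to its mean reward, obtaining $g\in[0,1]$. Telescoping shows that its normalized value is at most $g+2\tau/H$. Likewise, its expected $m$-step return from any state is at least $mg-2\tau$.

Condition on the history before a block. Let $\hat V_i$ be the model's value with $i$ steps left. After the arbitrary action, every state has probability at most $\kappa/n$ at every step, under any policy. Consider the expected residual $\mathbb E[\hat V_i(s)-r-\hat V_{i-1}(s')]$ at one step. Let $\mathcal E'\le\mathcal E$ be the same supremum as above, restricted to known pairs.

- Under $\pi^*$, the residual is at least $-\kappa\mathcal E'$.
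- Under the agent's policy, it is at most $\kappa\mathcal E'+m\Pr(\text{the pair is unknown})$.

Sum over $i$ and remove the conditioning. The agent's expected reward in the block is at least
$$mg-2\tau-2m\kappa\,\mathbb E\mathcal E-m^2\Pr(\text{the block uses an unknown pair}).$$
At most $nAk$ blocks use an unknown pair. Freezing the discount within each block changes the normalized value by at most $(m+1)/H$. The value is therefore at least $g-O(\epsilon)-nAkm^2/H-(m+1)/H=g-O(\epsilon)$. ∎

### Constants for the main case

Define, in order,
$$\lambda=\lceil\ln(1/\epsilon)\rceil,\quad\eta=\epsilon/\lambda,\quad M=2\lambda\Lambda,\quad K=\tau\kappa^{3/2},\quad B=4Ke^{8KM},\quad D=3B(1+2\kappa M),$$
$$J=\lceil D\kappa M/\eta\rceil,\quad L=\lceil(DA\kappa^{3/2}/\eta)^2\rceil,\quad H_0=JL^3,\quad N=\lceil(B\kappa^2L^{LJ}/\eta)^2\rceil.$$
The rules $\sigma^i$ in Algorithm 1 use Lemma 1 with this $\eta$. Assume now that $H_0\le H<\Lambda n$. Then
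$$\lambda H\le T\le2\lambda H,\qquad\delta J\le M,\qquad D\kappa\delta\le\eta,\qquad L^3\le\ell\le n.\tag{4}$$
Define $U^\pi=\frac1T\mathbb E\sum_j\sum_{t\in I_j}w_jr_t$. Truncating at $T$ and freezing the discount within windows gives
$$|V^\pi-(T/H)U^\pi|\le\gamma^T+\ell/H\le2\epsilon.\tag{5}$$
It therefore suffices to optimize $U$ within $O(\eta)$.

Call a step a *repeat* if its state occurred earlier in the same window. By (A1), each step is a repeat with probability at most $\kappa\delta$. Define the *realized flow* from the true rows:
$$O_j=\frac1\ell\sum_{t\in I_j}p_{s_t,a_t}.$$

### No policy beats the best plan

**Lemma 3.** *For every policy run independently of the landmarks, and every $j$,*
$$\mathbb E\min_{z\in Z}\|O_j-z\|_1\le12A\kappa^{3/2}/\sqrt L.$$

*Proof.* Form $\rho$ from $O_j$ by replacing each term with $t\ge1$ by its conditional mean given $(\theta,h_{t-1},a_{t-1})$. Replace the term $t=0$, if present, by the average of all rows. By (F1),
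$$\mathbb E\|O_j-\rho\|_1\le\sqrt{\kappa/\ell}+2/\ell.$$
By (A1), $\rho$ is a mixture of the true rows in which each has weight at most $\kappa/n$.

Let $p^1,\dots,p^L$ be the landmarks. By the minimax theorem, the $\|\cdot\|_1$ distance from $\rho$ to their convex hull equals
$$\max_{|f|\le1}\big(\langle\rho,f\rangle-\max_i\langle p^i,f\rangle\big).$$
Take a maximizer and subtract the constant $\max_i\langle p^i,f\rangle$. The resulting function $f'$ satisfies $|f'|\le2$ and $\langle p^i,f'\rangle\le0$ for all $i$. The distance is therefore
$$\langle\rho,f'\rangle\le\kappa A\Big(\frac1{nA}\sum_{s,a}\langle p_{s,a},f'\rangle_+-\frac1L\sum_i\langle p^i,f'\rangle_+\Big).$$
For any fixed function, the two averages have the same expectation. Apply (F3) to the landmarks and, for each action, to the $n$ independent true rows. The expected distance is at most $4A\kappa^{3/2}(n^{-1/2}+L^{-1/2})$.

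Finally, every point of the hull is within $\sqrt{\kappa/L}$ of $Z$: sample $L$ landmarks according to its weights and use (F1). This is Maurey's argument. Adding the bounds and using $L\le\ell\le n$ proves the lemma. ∎

**Lemma 4.** *Let $G^*=\max_{z\in Z^J}G(z)$. For every policy $\pi$ and every start state, $U^\pi\le\mathbb EG^*+O(\eta)$, where the expectation is over the landmarks.*

*Proof.* Fix the landmarks and a schedule $z\in Z^J$. By (3), choose prices with $\max_\sigma\mathcal L(\sigma,v)=G(z)$. For records $x$ of any length and positive prior probability, set $W_{J+1}=0$ and define
$$\begin{aligned}
\xi_j(s,x,a,y)&=w_jR(s,a,b)+v_j(s')-v_j(s)+W_{j+1}(s,x+(a,y))-W_{j+1}(s,x),\\
\Delta_j(s,x)&=\max_a\mathbb E[\xi_j(s,x,a,y)\mid x],\\
W_j(s,x)&=W_{j+1}(s,x)+\delta z_j(s)\Delta_j(s,x).
\end{aligned}$$
Here $y$ has the posterior predictive law given $x$. These are the Bellman equations of the local problem with payoff $\delta JX$. Consequently,
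$$\sum_sW_1(s,\emptyset)=TG(z),\qquad|W_j|\le3B\kappa M,\qquad|\xi_j|\le D.$$

Now run $\pi$ in the real MDP. Let $x_j(s)$ be the complete record at $s$ before window $j$. Put
$$f_j(s)=\Delta_j(s,x_j(s)),\qquad\Phi_j=\sum_sW_j(s,x_j(s)).$$
For $t\in I_j$, let $\xi^t$ be $\xi_j$ evaluated at $s_t$, its current complete record, $a_t$ and $y_t$. The definitions give
$$\Phi_{j+1}-\Phi_j=\sum_{t\in I_j}\big(\xi^t-w_jr_t-v_j(s_{t+1})+v_j(s_t)\big)-\ell\langle z_j,f_j\rangle.$$
The prices telescope within each window. Since $\Phi_1=TG(z)$ and $\Phi_{J+1}=0$,
$$\sum_j\sum_{t\in I_j}w_jr_t\le TG(z)+2BJ+\sum_t\xi^t-\ell\sum_j\langle z_j,f_j\rangle.\tag{6}$$

For $t\in I_j$, define
$$\mu_t=\xi^t-\mathbb E[\xi^t\mid h_t,a_t],\qquad\mu_t'=f_j(s_{t+1})-\langle p_{s_t,a_t},f_j\rangle.$$
Both are martingale differences bounded by $2D$. The first is adapted to the agent's observations, and the second to the filtration that also contains $\theta$.

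The posterior factorizes, so $\mathbb E[\xi^t\mid h_t,a_t]\le f_j(s_t)$ unless $t$ is a repeat. At a repeat the excess is at most $2D$. Also, shifting the time index by one,
$$\sum_{t\in I_j}f_j(s_t)\le2D+\ell\langle O_j,f_j\rangle+\sum_{t\in I_j}\mu_t'.$$
Substituting into (6),
$$\sum_j\sum_{t\in I_j}w_jr_t\le TG^*+4DJ+2D\,\#\{\text{repeats}\}+\sum_t\mu_t+\sum_t\mu_t'+D\ell\sum_j\|O_j-z_j\|_1.\tag{7}$$

The trajectory does not depend on $z$, so (7) holds almost surely for all $z\in Z^J$ at once. After the run, choose each $z_j$ nearest to $O_j$. Bound each martingale sum by its maximum over the at most $L^{LJ}$ schedules. Then (F2) and Lemma 3 give
$$U^\pi\le\mathbb EG^*+\frac{4D}\ell+2D\kappa\delta+4D\sqrt{\frac{2L\ln L}\ell}+\frac{12DA\kappa^{3/2}}{\sqrt L}.$$
Each error term is $O(\eta)$, by (4) and the choice of $L$. ∎

### Plans can be executed and found

**Lemma 5.** *For every plan $(z,\sigma)$ and every start state, the procedure Act, with indices drawn from the mixture $\sigma$, achieves $U\ge G(z,\sigma)-O(\eta)$.*

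*Proof.* Draw all indices $i_s$ in advance. Let $Y_j(s)$ consist of $\theta_s$, $i_s$ and the record that Act uses at $s$ in window $j$. Let $Y_j^\circ(s)$ be its counterpart at stage $j$ of the local problem. Define
$$e_j=\sup_g\ \mathbb E\Big\|\frac1n\sum_s\big(g(s,Y_j(s))-\mathbb Eg(s,Y_j^\circ(s))\big)\Big\|.$$
The supremum is over deterministic measurable maps into the unit ball of any Euclidean space. Also put
$$d_j=\mathbb E\|O_j-z_j\|_1,\qquad c_j=\|F_j-z_j\|_1,\qquad\bar c=\frac1J\sum_jc_j,\qquad\omega=\kappa\delta+\frac4{\sqrt\ell}.$$
Independence gives $e_1\le n^{-1/2}\le\omega$.

Let $\psi(s,Y,a,y)$ take values in a unit ball. Let $f(s)$ be its mean at $Y=Y_j(s)$, over the action and outcome at $s$ in window $j$. We claim that
$$\mathbb E\Big\|\frac1\ell\sum_{t\in I_j}\psi(s_t,Y_j(s_t),a_t,y_t)-\langle O_j,f\rangle\Big\|\le\frac4{\sqrt\ell}.\tag{8}$$
Condition on $\theta$, the indices and the history before the window. Replace the summands successively by $f(s_t)$, $f(s_{t+1})$ and $\langle p_{s_t,a_t},f\rangle$. The first and third replacements each cost at most $\ell^{-1/2}$ by (F1), and the second costs at most $2/\ell$. This proves (8), which we use three times.

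*Flows.* Within window $j$ the agent follows a stationary policy. Let $Q$ be its transition matrix. Applying (8) to $\psi=p_{s,a}/\sqrt\kappa$ gives
$$\mathbb E\|O_j-O_jQ\|_1\le4\sqrt{\kappa/\ell}.$$
The density $z_jQ$ is an average over $s$ of functions of $(s,Y_j(s))$ with norm at most $\kappa^{3/2}$. The corresponding mean under $Y_j^\circ$ is $F_j$. Hence
$$\mathbb E\|z_jQ-z_j\|_1\le\kappa^{3/2}e_j+c_j.$$
The function $\rho=O_j-z_j$ has mean zero. Applying (A2) to its sign gives $\|\rho\|_1=\langle\rho-\rho Q,u\rangle\le\tau\|\rho-\rho Q\|_1$. Therefore
$$d_j\le K(e_j+c_j+\omega).\tag{9}$$

*Records.* Given a test map $g$, take $\psi=\frac12[g(s,Y+(a,y))-g(s,Y)]$. Over window $j$, the average of $g$ over states changes by $2\delta\ell^{-1}\sum\psi$, where the sum is over steps that are not repeats. By (8), this equals $2\delta\langle z_j,f\rangle$ up to an error of expected norm at most $2\delta(\omega+d_j)$.

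View $g'=g+2\delta z_jf$ as a deterministic function of $(s,Y)$. It is a convex combination of values of $g$, so it is a valid test map. By the definition of the local problem, $\mathbb Eg'(s,Y_j^\circ)=\mathbb Eg(s,Y_{j+1}^\circ)$. Using (9),
$$e_{j+1}\le e_j+2\delta(\omega+d_j)\le e_j+4\delta K(e_j+c_j+\omega).$$
Since $\delta J\le M$, iteration gives
$$e_j\le e^{4KM}\big(\omega+4KM(\bar c+\omega)\big)\le e^{8KM}(\bar c+\omega).$$

*Rewards.* Apply (8) to $\psi=R$. The expected average reward in window $j$ is at least
$$\bar r_j-\omega-d_j-\kappa e_j\ge\bar r_j-2K(e_j+c_j+\omega).$$
Multiply by $w_j\le1$ and average over $j$:
$$U\ge\frac1J\sum_jw_j\bar r_j-B(\bar c+\omega)=G(z,\sigma)-B\omega.$$
Finally, $B\omega\le5\eta$ by (4) and the choice of $L$. ∎

**Lemma 6.** *Given the landmarks, the plan returned by Search satisfies $\mathbb EG(z,\sigma)\ge G^*-O(\eta)$.*

*Proof.* Fix $z$. Let $F^i$ be the predicted flow of $\sigma^i$, let $\bar\sigma$ be the uniform mixture, and put $\bar{\mathcal L}=\frac1N\sum_i\mathcal L(\sigma^i,v^i)$. Lemma 1 and (3) give $\bar{\mathcal L}\ge G(z)-\eta$.

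In each coordinate $(j,s')$, the gradients $g^i=\hat F_j^i(s')-z_j(s')$ have magnitude at most $\kappa^2$. Let $\alpha=B/(\kappa^2\sqrt N)$ and $|v|\le B$. Summing the inequalities $(v^{i+1}-v)^2\le(v^i-\alpha g^i-v)^2$ gives $\sum_i(v^i-v)g^i\le B\kappa^2\sqrt N$. Average over coordinates and use (3):
$$\bar{\mathcal L}-G(z,\bar\sigma)\le\frac{B\kappa^2}{\sqrt N}+\frac1J\sum_j\Big(\Big|\frac1N\sum_i\langle v_j^i,F_j^i-\hat F_j^i\rangle\Big|+B\Big\|\frac1N\sum_i(F_j^i-\hat F_j^i)\Big\|_1\Big).$$
Each $\hat F^i$ is conditionally unbiased, so by (F1) the right side has mean at most $3B\kappa^2/\sqrt N$. Similarly, $\mathbb E|\mathrm{score}(z)-\bar{\mathcal L}|\le3B\kappa/\sqrt N$.

Thus there is a random $\mathcal E_z\ge0$, with mean at most $6B\kappa^2/\sqrt N$, such that
$$G(z)-\eta-\mathcal E_z\le\mathrm{score}(z)\le G(z,\bar\sigma)+\mathcal E_z.$$
The selected plan has $G\ge G^*-\eta-2\sum_z\mathcal E_z$. By the choice of $N$, the last term has mean at most $12\eta$. ∎

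**Proof of Theorem 1.** If $H\ge\Lambda n$, use Lemma 2. This suffices because $V^*$ is at most the expected optimal value of the true MDP. If $H<H_0$, use Lemma 1 with $\lambda H_0$ stages, where truncation loses at most $\epsilon$. In the remaining case, Lemmas 5, 6 and 4 give, for every $\pi$,
$$U^{\mathrm{BAFP}}\ge\mathbb EG^*-O(\eta)\ge U^\pi-O(\eta).$$
By (5), the loss in value is $O(\epsilon)$.

The constant $\Lambda$ is polynomial in $A,\kappa,\tau,1/\epsilon$, and $B,J,L,H_0$ are singly exponential. Search makes at most $L^{LJ}NJ$ calls to the rule of Lemma 1, and Act makes one. Evaluating a price costs $O(NL)$. All three cases therefore meet the stated bound. ∎

Lemma 4 explains why the joint posterior can be ignored. An agent may choose its flows adaptively, but up to small error it has only a constant number of schedules to choose from. For each one, the sum of the local values bounds the reward up to martingale noise. Selecting among them, even in hindsight, gains only a term of order $\sqrt T$.

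## Proof of Theorem 2

Take $\tau=2\kappa$. For product priors $P$ and $P'$, consider the law of $J$ successive action–outcome pairs at state $s$ under uniformly random actions. Let $d(P,P')$ be the total variation distance between the two laws, averaged over $s$.

Under a local policy, the probability of a sequence of pairs is its probability under uniform actions times a factor that is at most $A^J$ and does not depend on the prior. Since $|X|\le3B\kappa$, equation (3) gives, for every plan,
$$|G_P(z,\sigma)-G_{P'}(z,\sigma)|\le6B\kappa A^J\,d(P,P').\tag{10}$$

Put $\zeta=\eta/(B\kappa A^J)$. The agent takes $t_0=\lfloor\zeta n\rfloor$ uniformly random actions, producing a history $h$. It draws $\hat\phi$ from the posterior given $h$. It then runs BAFP from scratch with the product prior $P_{\hat\phi}$.

**Lemma 7.** *There are $c'>0$ and $n_0$, depending only on $\zeta,J,\kappa$, with the following property. If $n\ge n_0$, and $P,P'$ are product priors with rows in $[1/\kappa,\kappa]$ and $d(P,P')>\zeta$, then $\sum_h\min\{P(h),P'(h)\}\le4e^{-c'n}$.*

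*Proof.* For a record $x$ at $s$ of length less than $J$, let $\nu$ and $\nu'$ be the two predictive laws of the next pair. Define them arbitrarily on records of probability zero. Let $E(s,x)=\{\nu>\nu'\}$ and $\Delta(s,x)=\nu(E)-\nu'(E)$. For all other records put $E=\emptyset$ and $\Delta=0$.

Let $x_t(s)$ be the record at $s$ before step $t$, and write $E_t,\nu'_t,\Delta_t$ for these quantities at $(s_t,x_t(s_t))$. Consider
$$\Sigma=\sum_{t<t_0}\big(\mathbf 1\{(a_t,y_t)\in E_t\}-\nu'_t(E_t)\big).$$
Under $P'$, this is a sum of martingale differences bounded by one. Under $P$, it is such a sum plus $\sum_t\Delta_t$. We show that this drift is linear in $n$.

Put $q=1/(\kappa n)$. Let $W_t(s,x)\in[0,J]$ be the expected sum of $\Delta$, under $P$, over an independent $\mathrm{Bin}(t_0-t,q)$ number of further draws at $s$, starting from $x$. Then $W_t=W_{t+1}+qf_t$, where
$$f_t(s,x)=\Delta(s,x)+\mathbb E\,W_{t+1}(s,x+(a,y))-W_{t+1}(s,x).$$
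This is the expected contribution of one extra draw, so it lies in $[0,1]$. Write $f_t(s)=f_t(s,x_t(s))$ and $\Psi_t=\sum_sW_t(s,x_t(s))$. Then
$$\Delta_t+\Psi_{t+1}-\Psi_t=\mu_t+f_t(s_t)-q\sum_sf_t(s),$$
where the $\mu_t$ are martingale differences bounded by $J+1$.

For $t\ge1$ and $s\ne s_{t-1}$, the value $f_t(s)$ is determined by $h_{t-1}$. Each state occurs next with conditional probability at least $q$. Hence
$$f_t(s_t)\mathbf 1\{s_t\ne s_{t-1}\}-q\sum_{s\ne s_{t-1}}f_t(s)$$
has nonnegative conditional mean and magnitude at most one. Let $\mu'_t$ be its centered version. The omitted terms contribute at least $-q$ per step, and the term $f_0(s_0)-q\sum_sf_0(s)$ is at least $-1$. Since $\Psi_{t_0}=0$ and $qt_0\le1$,
$$\sum_t\Delta_t\ge\Psi_0-2+\sum_t\mu_t+\sum_{t\ge1}\mu'_t.$$

By coupling draw by draw, the total variation distance at $s$ is at most the expected sum of $\Delta$ over its first $J$ draws. Thus
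$$\Psi_0\ge n\zeta\Pr(\mathrm{Bin}(t_0,q)\ge J).$$
As $n\to\infty$, this probability tends to $\Pr(\mathrm{Poisson}(\zeta/\kappa)\ge J)>0$. So $\Psi_0-2\ge4c_1n$ for some $c_1>0$ and all large $n$.

By (F2), the event $\{\Sigma\ge c_1n\}$ has probability at most $e^{-c'n}$ under $P'$ and at least $1-3e^{-c'n}$ under $P$. This proves the lemma. ∎

**Proof of Theorem 2.** If $\phi$ has one value, use Theorem 1. If $H\ge\Lambda n$, use Lemma 2, which needs no prior. Otherwise $n\ge(\ln2)/c$, so taking $c$ small makes $n$ as large as needed. In particular, $H\ge n\ge\max(H_0,n_0)$.

For two values $i,i'$ of the latent variable,
$$\Pr(\phi=i,\hat\phi=i')=\sum_h\frac{\Pr(i,h)\Pr(i',h)}{\Pr(h)}\le\sum_h\min\{P_i(h),P_{i'}(h)\}.$$
Lemma 7 therefore gives
$$\Pr\big(d(P_\phi,P_{\hat\phi})>\zeta\big)\le4e^{(2c-c')n}\le\eta$$
for sufficiently small $c$.

Given $(\phi,h,\hat\phi)$, the true parameters have a product law that differs from $P_\phi$ in at most $t_0$ factors. Outside the exceptional event, its distance from $P_{\hat\phi}$ is at most $2\zeta$. Apply Lemma 5 under this conditional law, then (10), and then Lemmas 6 and 4 under $P_{\hat\phi}$. The run that starts at $t_0$ achieves
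$$U\ge U^*_{\hat\phi}-O(\eta),$$
where $U_i^*$ is the optimum under $P_i$ from the original start state. The change of start state is harmless, because Lemmas 4 and 5 hold for every start state.

The variables $\hat\phi$ and $\phi$ have the same marginal law, and revealing $\phi$ can only help. So $\mathbb EU^*_{\hat\phi}=\mathbb EU^*_\phi\ge\sup_\pi U^\pi$. The exceptional event costs at most $\eta$ in $U$, and the delay costs at most $t_0/H\le\zeta$ in value. Equation (5) and rescaling $\epsilon$ complete the proof. ∎

## Proof of Theorem 3

For some $\alpha\in(0,1)$, it is NP-hard to estimate the minimum vertex cover size $c^*$ of a graph with $m$ edges to additive error $\alpha m$. This follows from the constant-factor gap for bounded-degree graphs [24].

Given a graph, create one state for each edge and one for each vertex.

- At an edge, the two actions lead to its endpoints and pay nothing.
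- At a vertex, one action always pays $1$ and the other always pays $0$. Which action pays is uniform and independent across vertices. Both lead to a uniformly random edge.

Start at any edge. Episodes have length two, so (A2) holds with $\tau=4$.

A first visit to a vertex pays $1/2$ in expectation, and every later visit can pay $1$. Let $T_v$ be the time of the first visit to $v$. Then
$$\Gamma:=2\Big(\frac\gamma{1-\gamma^2}-HV^*\Big)=\inf_\pi\mathbb E\sum_v\gamma^{T_v}.$$
Staying within a minimum cover shows that $\Gamma\le c^*$.

Set $q=\lceil8/\alpha\rceil$ and $H=q^2m$. By time $2qm+1$, the expected number of unseen edges is at most $me^{-q}$. The visited vertices, together with one endpoint of each unseen edge, form a cover. Therefore
$$\Gamma\ge\gamma^{2qm+1}(c^*-me^{-q})\ge c^*-me^{-q}-3m/q\ge c^*-\alpha m/2.$$

Put $\epsilon_0=\alpha/(8q^2)$, and suppose that an $\epsilon_0$-Bayes-optimal agent takes polynomial time per step. Simulate it a constant number of times, for $O(H)$ steps each, on independent draws from the prior. This estimates $V^*$ within $2\epsilon_0$ with probability at least $2/3$. We obtain $\Gamma$ within $4\epsilon_0H=\alpha m/2$, and hence $c^*$ within $\alpha m$, in randomized polynomial time. It follows that $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
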